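# Learning and optimization on worst-case graphs from a sample of node pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph problems must often be solved from partial data, although the solution is scored on the whole graph. Known guarantees require large degrees or a planted model. We remove both assumptions for partitioning problems with a pairwise objective and a fixed number of parts, such as maxcut. Suppose that the weight of each node pair, zero or not, is revealed independently with probability $p$, and measure a partition by its expected advantage over a random one. We turn any $\alpha$-approximation for fully observed signed weights into an $(\alpha+O(\sqrt{1-p}/p))$-approximation for partially observed ones. No method has a factor below $1/p$, so the worst-case price of partial observation is $\Theta(1/p)$. This price *adds* to that of efficient computation. The proof constructs a link predictor together with a decision whose value pays for the predictor's error. When only edges are sampled, we obtain a factor $O(\alpha+1/p)$ for modularity on graphs with $m$ edges and maximum degree at most $(pm/50)^{2/5}$. In that model, no constant factor is possible for the maxcut advantage.

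## 1 Introduction

Wilder, Ewing, Dilkina and Tambe [1] study a task that joins learning with optimization: observe 40% of a graph's edges, and make a decision that is good for the entire graph. Their ClusterNet system is trained on decision quality. It usually beats the two-stage method, which predicts links and then optimizes. They argue that good decisions can be available even when accurate predictions are not.

How good a decision is available on an arbitrary graph? The usual argument estimates the objective uniformly over all decisions, and it does not answer this question. On a sparse graph with small $p$, the sampling error exceeds the optimum. Density does not cure the problem. On the complete graph, the best cut beats a random cut by $O(n)$ edges, while the error at constant $p$ has order $n^{3/2}$. Optimizing the observed graph can even be worse than deciding at random (Proposition 4).

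We show that unpredictability can itself be converted into objective value. Our algorithm returns an estimate of the weights and a randomized partition, which we call a *bet*. The estimate's error is bounded by a multiple of the bet's expected value on the true graph. Hence either the bet is already good, or the estimate is accurate enough to optimize.

This leads to three contributions. First, when node pairs are sampled, we determine the optimal approximation factor for pairwise partitioning with a fixed number of parts, up to a constant. An efficient reduction to the fully observed problem attains it. Second, we treat the sampling of edges alone, as in [1], with a positive result for modularity under a degree bound and a negative result for maxcut. Third, we extend the method to polynomial objectives of any fixed degree, with factor $O(\alpha/p^2)$.

## 2 Related work

Decision-focused learning trains a predictor through the optimization problem that it feeds [1, 2]. Its generalization theory concerns independent instances and a specified hypothesis class [3]. We have one adversarial instance and compete with its true optimum. Optimization from samples [4] is also a worst-case problem, but its data are function values.

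The closest results concern randomly masked graphs. Chen et al. [5] recover a planted partition. McDiarmid and Skerman [6] transfer modularity from a sample to the true graph with additive error $\varepsilon$, provided the sampled average degree exceeds a constant $c(\varepsilon)$. Chrétien et al. [7] analyze the maxcut semidefinite program on a masked matrix. For constant $p$, their bound beats a random cut only when the program's value is at least of order $n^{3/2}$. Rao et al. [8] study correlation clustering after random deletions, but score solutions on the surviving graph. To our knowledge, no multiplicative guarantee on the advantage was known for arbitrary weights.

Advantage over a random assignment is a standard benchmark [9]. With full information and two parts, Charikar and Wirth [10] approximate it within $O(\log n)$. We use Krivine's sine transform [11] and a sampling inequality of Gittens and Tropp [12]. Improving a random assignment by local updates goes back at least to Shearer [13]; see [14] for constraint satisfaction and [15] for related modularity bounds. Deriving forecasts from a betting strategy is the idea of defensive forecasting [16], and our rounds of fresh samples resemble the golfing scheme [17]. Section 4.3 is a form of metarounding [18].

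## 3 Setting

Let $\mathcal W$ be the set of real symmetric $n\times n$ matrices with zero diagonal, where $n\ge2$. For $W\in\mathcal W$ and a labeling $x\in[K]^n$, define

$$Z(x)_{ij}=\frac{K\,\mathbf 1[x_i=x_j]-1}{K-1},\qquad f(x,W)=\langle W,Z(x)\rangle,\qquad \mathrm{OPT}(W)=\max_x f(x,W).$$

Up to scale, $f$ is the weight inside the parts minus its mean under a uniform labeling. The matrix $Z(x)$ is positive semidefinite with unit diagonal. For $K=2$ we use labels $\pm1$, so that $f(x,W)=x^\top Wx$.

Maxcut has $W=-A$, where $A$ is the adjacency matrix. Correlation clustering has signed weights. Community detection with known degrees uses the off-diagonal part of the modularity matrix.

**Observations:** In the *pair model*, each pair $\{i,j\}$ enters a set $S$ independently with known probability $p\in(0,1)$. We see $S$ and the weights on it. In the *edge model*, we see only the sampled edges, so a hidden edge looks like a non-edge. We use the pair model except in Section 5.2.

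**Guarantees:** A randomized method has *factor* $\lambda$ if $\mathbb E f(x,W)\ge \mathrm{OPT}(W)/\lambda$ for every $W\in\mathcal W$. A *solver* is a method that sees all of $W$. We call a method *efficient* if it uses polynomially many elementary operations, solver calls and semidefinite programs of polynomial size. The polynomial may depend on $n,K,1/p,1/(1-p)$, the solver's factor $\alpha$, and $1/\delta$ when an accuracy $\delta\in(0,1)$ is specified. As is customary, we treat the programs as solved exactly.

**Theorem 1.** *There is an absolute constant $C$ such that, given any solver with factor $\alpha$, an efficient method in the pair model has factor*

$$\alpha+CK\,\frac{\sqrt{1-p}}{p}.$$

For fixed $K$, exhaustive search gives a factor $O(1/p)$, which tends to 1 as $p\to1$ uniformly in $n$. For $K=2$, the solver of [10] gives $O(\log n+1/p)$. Thus semidefinite programming attains the optimal order $1/p$ whenever $p\le1/\log n$.

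We measure prediction error in the Grothendieck norm

$$\|R\|_G=\sup\Big\{\sum_{ij}R_{ij}\langle a_i,b_j\rangle:\ \|a_i\|_2,\|b_j\|_2\le1\Big\}.$$

Writing $R_i$ for row $i$, the definition gives

$$\|R\|_F\le\sum_i\|R_i\|_2\le\|R\|_G\le\sum_{ij}|R_{ij}|,\qquad |\langle R,X\rangle|\le\|R\|_G\max_iX_{ii}\quad(X\succeq0).\tag{1}$$

## 4 Approach: bet or predict

The algorithm works in rounds. The forward pass turns the current estimate $\hat W\in\mathcal W$ into two bets in $\{\pm1\}^n$. Its dual variables form a link predictor, which the backward pass turns into the next estimate. We show that the error contracts unless the bets have large value. Proofs are in the appendix.

A *rate-$r$ sample* $T$ contains each element of $[n]^2$ independently with probability $r$, and comes with the corresponding weights. Its rows are the sets $T_i$. From $S$ we can simulate independent samples whose rates sum to at most $p/2$ (Appendix A.1). A subscript $T$ on a vector or matrix sets the entries outside $T$ to zero. Define the norms

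$$N_r(a)=\min_{a=a'+a''}\big(\sqrt r\,\|a'\|_2+r\|a''\|_1\big),\qquad V_r(R)=\sum_iN_r(R_i).$$

One of the bets perturbs a seed $y$, drawn uniformly from a multiset $Y$ of points in $\{\pm1\}^n$. For functions on $Y$, put $\langle u,v\rangle=\mathbb E_y\,u(y)v(y)$. With $\operatorname{sgn}0=0$, let

$$\ell_a(y)=a\cdot y,\qquad \mu_a(y)=\mathbb E_{T_1}\operatorname{sgn}(a_{T_1}\cdot y),\qquad \mathcal F=\{v:Y\to[-1,1]\ :\ \langle v,v\rangle\le2r\}.$$

Call $Y$ *good* for $r$ if $\mathbb E_y\,y_iy_j=0$ for all $i\ne j$ and

$$\mu_a\in\mathcal F,\qquad \langle\mu_a,\ell_a\rangle\ge N_r(a)/4\qquad\text{for all }a\in\mathbb R^n.\tag{2}$$

**Lemma 1.** *In time polynomial in $n,1/r_0,1/\delta$, one can draw a multiset that, with probability at least $1-\delta$, is good for all $r\in[r_0,1]$.*

We draw $Y$ before seeing any data. Until the proof of Theorem 1, we assume that it is good for every rate used.

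### 4.1 Forward pass

Fix $\hat W$ and $r$. Put $e=\|\hat W-W\|_G$ and $\epsilon=1/5000$.

**Spectral bet:** Solve the dual pair of programs

$$\begin{aligned}\kappa&=\max\{-\langle\hat W,X\rangle:\ 0\preceq X\preceq I,\ X_{ii}\le r\}\\&=\min\{\operatorname{tr}P+r\operatorname{tr}D:\ P\succeq0,\ D\succeq0\text{ diagonal},\ \hat W+P+D\succeq0\}.\end{aligned}\tag{3}$$

Both are strictly feasible, so their optima agree and are attained. The first bet is a random sign vector with $\mathbb E x_ix_j=-X_{ij}/2$ for $i\ne j$, constructed in Appendix A.3. The matrix $P$ records directions in which correlated choices could be very costly.

**Local bet:** Take a rate-$r$ sample $T$. We build functions $u_1,\dots,u_n$ on $Y$ in order. At node $i$, set $b_i=2\epsilon\sum_{k<i}P_{ik}u_k$ and solve

$$\max\{\langle\sigma,b_i\rangle:\ \sigma\in\mathcal F,\ \langle\sigma,y_j\rangle=0\text{ for all }j\}.$$

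Let $\sigma_i$ be a maximizer and $M_i\in\mathbb R^n$ a vector of Lagrange multipliers for the equalities. Multipliers exist because $0$ is interior to $\mathcal F$. They satisfy

$$\langle v,\ b_i-\ell_{M_i}\rangle\le\langle\sigma_i,b_i\rangle\qquad\text{for all }v\in\mathcal F.\tag{4}$$

*The multiplier $M_i$ is our prediction of row $i$.* Only now do we read $T_i$, setting

$$u_i(y)=\operatorname{sgn}\big((W_i-M_i)_{T_i}\cdot y\big)-\sigma_i(y).$$

After this sweep, take an independent rate-$r$ sample $T'$. Define $u_i'$ by the same formula with $T_i'$ in place of $T_i$, keeping $M_i$ and $\sigma_i$ fixed. The second bet draws $y$, and then draws independent signs with means $(y_i+\epsilon u_i'(y))/2$.

Resampling matters here. It makes interactions between nodes depend only on the means of the $u_i'$, whose squared norms are $O(r)$. This is the source of the optimal dependence on $p$.

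**Proposition 1.** *Let $g_1,g_2$ be the expectations of $x^\top Wx$ under the two bets, and let $M$ have rows $M_i$. Then*

$$\mathbb E\,V_r(W-M)\le 40\epsilon\, g_1+\frac8\epsilon\, g_2+36\epsilon\, re.$$

### 4.2 Backward pass

Let $\tilde M\in\mathcal W$ minimize $V_r(\tilde M-M)$. Take a third rate-$r$ sample $T''$. The next estimate $\hat W'$ is the symmetric part of $\tilde M+(W-\tilde M)_{T''}/r$.

**Proposition 2.** *Given $M$, we have $\mathbb E\|\hat W'-W\|_G\le32\,V_r(W-M)/r$.*

Together, the propositions show that a round shrinks the error by a factor of four, apart from a term paid for by the bets. Iterating with doubling rates gives our central inequality.

**Theorem 2.** *Let $\gamma=C'\sqrt{1-p}/p$, where $C'$ is an absolute constant. Given good seeds, an efficient method that uses no solver returns $\hat W\in\mathcal W$ and $x\in\{\pm1\}^n$ such that, for every $W\in\mathcal W$,*

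$$\mathbb E\|\hat W-W\|_G\ \le\ \gamma\,\mathbb E[x^\top Wx]+\delta\|W\|_G.$$

### 4.3 Obtaining a partition

Running the solver once on $\hat W$ would give a factor of order $\alpha K/p$, since the solver may collect only a $1/\alpha$ share of the optimum while suffering the whole error. Repeated calls on perturbed inputs shrink the error by the same share.

**Proposition 3.** *Given $\hat W\in\mathcal W$ and a solver with factor $\alpha$, one can efficiently draw $x\in[K]^n$ such that, for every $W\in\mathcal W$,*

$$\alpha\,\mathbb E f(x,W)\ge\mathrm{OPT}(W)-4\|\hat W-W\|_G-\delta\|W\|_G.$$

The method of Theorem 1 randomizes between this partition and the bet, with odds $\alpha:4K\gamma$. The unknown prediction error then cancels.

## 5 Limits and extensions

### 5.1 Lower bounds

**Proposition 4.** *In the pair model:*

*(a) Every method has factor at least $1/p$, for every $K$. Even on unweighted maxcut instances, the factor is at least $1/p-o(1)$ as $n\to\infty$.*

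*(b) On some weighted maxcut instances, exactly optimizing the observed graph has expected advantage $(2p-1+o(1))\,\mathrm{OPT}$.*

Any method for the pair model is also a solver, since a solver can hide weights from itself. For fixed $K$, the best efficient factor is therefore $\Theta(\alpha^*+1/p)$, where $\alpha^*$ is the best efficient factor with full information.

Part (b) concerns the training objective of [1], which is the value on the observed graph. At $p=0.4$, its exact maximizers can be worse than a random cut.

### 5.2 Observing only edges

Consider a simple graph with $m\ge1$ edges, degree vector $d$ and maximum degree $\Delta$. Put $B=A-dd^\top/2m$. The modularity of a labeling is $Q(x)=\frac1{2m}\sum_{ij}B_{ij}\mathbf 1[x_i=x_j]$. Let $Q^*$ be its maximum over partitions with any number of parts. Neither $d$ nor $m$ is given to the algorithm.

**Theorem 3.** *In the edge model:*

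*(a) Given a solver with factor $\alpha$ for $K=2$, an efficient method achieves $\mathbb EQ\ge Q^*/O(\alpha+1/p)$ on every graph with $\Delta^{5/2}\le pm/50$.*

*(b) Every method has $\mathbb EQ\le2p$ on some perfect matching with $m$ edges, although $Q^*\ge1-1/m$.*

*(c) For fixed $p$, every method has factor $\Omega(n^{1/3})$ for the advantage on unweighted maxcut instances.*

So the price is again $\Theta(1/p)$ for community detection on large graphs of bounded degree. Part (c) shows that observed non-edges are essential in Theorem 1.

### 5.3 Generalizing to hypergraphs

**Theorem 4.** *Fix $k$, and consider maximizing $f(x)=\sum_{1\le|J|\le k}f_J\prod_{j\in J}x_j$ over $\{\pm1\}^n$. Suppose that each coefficient, zero or not, is revealed independently with probability $p$. Given a solver with factor $\alpha$ for such polynomials, an efficient method has factor $O_k(\alpha/p^2)$.*

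## 6 Conclusion

For pairwise partitioning with a fixed number of parts, a constant fraction of the node pairs always suffices for a constant fraction of the optimal advantage, in expectation. Prediction and decision are coupled in the proof: the predictor is a dual variable of the decision rule, and its errors become that rule's reward. Our constants are large, and we do not claim that the algorithm is practical. The sharp rate as $p\to1$, the optimal power of $p$ for hypergraphs, and the subset selection problems of [1] are not settled here.

## References

[1] B. Wilder, E. Ewing, B. Dilkina, M. Tambe. End to end learning and optimization on graphs. NeurIPS, 2019.

[2] P. Donti, B. Amos, J. Z. Kolter. Task-based end-to-end model learning in stochastic optimization. NeurIPS, 2017.

[3] O. El Balghiti, A. Elmachtoub, P. Grigas, A. Tewari. Generalization bounds in the predict-then-optimize framework. NeurIPS, 2019.

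[4] E. Balkanski, A. Rubinstein, Y. Singer. The limitations of optimization from samples. STOC, 2017.

[5] Y. Chen, A. Jalali, S. Sanghavi, H. Xu. Clustering partially observed graphs via convex optimization. arXiv:1104.4803.

[6] C. McDiarmid, F. Skerman. Modularity and partially observed graphs. arXiv:2112.13190.

[7] S. Chrétien, M. Cucuringu, G. Lecué, L. Neirac. Learning with semi-definite programming: new statistical bounds based on fixed point analysis and excess risk curvature. arXiv:2004.01869.

[8] R. Rao K. N., J. Schlöter, S. Davies, A. Ouchene, Y. Nazari. Correlation clustering with random partial information. arXiv:2608.16315.

[9] J. Håstad, S. Venkatesh. On the advantage over a random assignment. Random Structures & Algorithms, 2004.

[10] M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. FOCS, 2004.

[11] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. Advances in Mathematics, 1979.

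[12] A. Gittens, J. A. Tropp. Error bounds for random matrix approximation schemes. arXiv:0911.4108.

[13] J. Shearer. A note on bipartite subgraphs of triangle-free graphs. Random Structures & Algorithms, 1992.

[14] B. Barak et al. Beating the random assignment on constraint satisfaction problems of bounded degree. arXiv:1505.03424.

[15] V. Agdur, N. Kamčev, F. Skerman. Universal lower bound for community structure of sparse graphs. arXiv:2307.07271.

[16] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[17] D. Gross. Recovering low-rank matrices from few coefficients in any basis. IEEE Transactions on Information Theory, 2011.

[18] R. Carr, S. Vempala. Randomized metarounding. Random Structures & Algorithms, 2002.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Proofs

### A.1 Sampling facts

We use Khintchine's inequality, $\mathbb E|a\cdot y|\ge\|a\|_2/\sqrt2$ for uniform signs $y$, and Grothendieck's inequality, $\|R\|_G\le2\|R\|_{\infty\to1}$. Combining the latter with [12, Theorem 3] shows that a matrix $E$ with independent mean-zero entries satisfies

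$$\mathbb E\|E\|_G\le4\,\mathbb E\sum_i\big(\|E_i\|_2+\|(E^\top)_i\|_2\big).\tag{5}$$

**Simulating samples:** Consider the indicators of $(i,j)$ and $(j,i)$ in all the desired samples. The probability $\theta$ that any is nonzero is at most twice the sum of the rates, so $\theta\le p$. If $\{i,j\}\in S$, then with probability $\theta/p$ draw these indicators conditioned on not all being zero. In all other cases set them to zero. This gives the required joint law. Diagonal entries need no observation.

**The norm $N_r$:** If $T\subseteq[n]$ contains each index independently with probability $r$, then

$$N_r(a)/\sqrt2\le\mathbb E\|a_T\|_2\le N_r(a).\tag{6}$$

The upper bound follows from the triangle and Jensen inequalities. For the lower bound, duality gives

$$N_r(a)=\max\{r\,a\cdot h:\ \|h\|_\infty\le1,\ r\|h\|_2^2\le1\}.$$

Take a maximizer with all $a_jh_j\ge0$. Conditioned on $j\in T$, the mean of $\|h_T\|_2^2$ is at most 2. With $0/0=0$, Jensen's inequality gives

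$$\mathbb E\|a_T\|_2\ge\mathbb E\frac{a_T\cdot h_T}{\|h_T\|_2}\ge\sum_j\frac{r\,a_jh_j}{\sqrt2}.$$

The dual formula also shows that $N_r(a)\ge r\|a\|_\infty\ge r\|a\|_1/n$.

### A.2 Proof of Lemma 1

First let $y$ be uniform on the whole cube. The function $z_T(y)=\operatorname{sgn}(a_T\cdot y)$ is odd, so its Fourier coefficients lie on nonempty subsets of $T$. By Cauchy–Schwarz,

$$\hat\mu_a(J)^2\le\Pr(J\subseteq T)\,\mathbb E\,\hat z_T(J)^2.$$

Summing over nonempty $J$ gives $\langle\mu_a,\mu_a\rangle\le r$. Khintchine's inequality and (6) give $\langle\mu_a,\ell_a\rangle=\mathbb E|a_T\cdot y|\ge N_r(a)/2$.

The level sets of the functions $\operatorname{sgn}(a\cdot y)\operatorname{sgn}(a'\cdot y)$ have VC dimension $O(n)$. By the VC theorem, with probability at least $1-\delta$, a uniform sample $Y_0$ of polynomial size approximates all their means within $\eta=r_0/(4n)$.

Let $Y$ consist of the coordinatewise products of points of $Y_0$ with points of a pairwise independent sign space of size $O(n)$. Then $\mathbb E_y\,y_iy_j=0$ for $i\neq j$. The approximation persists because the function class is invariant under sign changes.

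Averaging over two independent copies of $T$ gives $\langle\mu_a,\mu_a\rangle\le r+\eta\le2r$ on $Y$. Taking $a'$ to be each coordinate vector gives

$$\langle\mu_a,\ell_a\rangle\ge N_r(a)/2-\eta\|a\|_1\ge N_r(a)/4.\qquad\square$$

### A.3 Proof of Proposition 1

**The spectral bet:** Every entrywise power of $X$ is a principal submatrix of a tensor power of $X$, so it has operator norm at most 1. Hence the matrix with entries $\sin(\pi X_{ij}/4)$ has norm at most $\sinh(\pi/4)<1$. Its diagonal is nonnegative. Therefore the matrix with unit diagonal and off-diagonal entries $-\sin(\pi X_{ij}/4)$ is positive semidefinite.

Let $x$ be the signs of a centered Gaussian vector with this covariance. The arcsine formula gives $\mathbb Ex_ix_j=-X_{ij}/2$. Thus $2g_1=-\langle W,X\rangle$, and (1) yields

$$\kappa\le2g_1+re.\tag{7}$$

**First-order terms of the local bet:** Put $a_i=W_i-M_i$ and $v_i=\mu_{a_i}-\sigma_i$. The objects $b_i,\sigma_i,M_i,v_i$ depend only on $T_1,\dots,T_{i-1}$, and $v_i$ is the conditional mean of $u_i$ given these sets. Since $\sigma_i$ is orthogonal to linear functions, (2) and (4) give

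$$\langle v_i,\ell_{W_i}-b_i\rangle=\langle\mu_{a_i},\ell_{a_i}\rangle-\langle\mu_{a_i},b_i-\ell_{M_i}\rangle+\langle\sigma_i,b_i\rangle\ge N_r(a_i)/4.\tag{8}$$

Given $T$ and $y$, the output signs are independent with means $(y_i+\epsilon v_i(y))/2$. Write $\Gamma(v)$ for the Gram matrix of $v_1,\dots,v_n$. Since $W$ has zero diagonal and $\mathbb E_y\,y^\top Wy=0$,

$$4g_2=2\epsilon\,\mathbb E\sum_i\langle v_i,\ell_{W_i}\rangle+\epsilon^2\,\mathbb E\langle W,\Gamma(v)\rangle.\tag{9}$$

**Second-order terms:** Each $v_i$ is a difference of two elements of $\mathcal F$, so $\Gamma(v)_{ii}\le8r$. By (1) and (3),

$$\langle W,\Gamma(v)\rangle\ge-\langle P,\Gamma(v)\rangle-8r\operatorname{tr}D-8re.\tag{10}$$

The functions $u_i-v_i$ are martingale differences with pointwise variance at most 1. Hence $\mathbb E\,\Gamma(u-v)$ is diagonal and $\mathbb E\langle P,\Gamma(u-v)\rangle\le\operatorname{tr}P$. Since $|u_i|\le2$, the definition of $b_i$ gives

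$$\mathbb E\langle P,\Gamma(u)\rangle\le4\operatorname{tr}P+\frac1\epsilon\,\mathbb E\sum_i\langle v_i,b_i\rangle.$$

As $P\succeq0$ and $\Gamma(v)\preceq2\Gamma(u)+2\Gamma(u-v)$, we obtain

$$\mathbb E\langle P,\Gamma(v)\rangle\le10\operatorname{tr}P+\frac2\epsilon\,\mathbb E\sum_i\langle v_i,b_i\rangle.\tag{11}$$

Substitute (10) and (11) into (9). The terms containing $b_i$ are exactly those needed for (8), so

$$4g_2\ge\frac\epsilon2\,\mathbb EV_r(W-M)-\epsilon^2(10\kappa+8re).$$

Apply (7) and rearrange. $\square$

### A.4 Proof of Proposition 2

For $R\in\mathcal W$, apply (5) to $R_T/r-R$. Jensen's inequality gives $\|R_i\|_2\le\mathbb E\|(R_i)_{T_i}\|_2/r$. By symmetry, columns obey the same bounds as rows. Thus

$$\mathbb E\|R_T/r-R\|_G\le\frac{16}r\sum_i\mathbb E\|(R_i)_{T_i}\|_2\le\frac{16}rV_r(R).\tag{12}$$

Take $R=W-\tilde M$. Since $W$ is a candidate for $\tilde M$, the triangle inequality gives $V_r(R)\le2V_r(W-M)$. Taking a symmetric part does not increase $\|\cdot\|_G$. $\square$

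### A.5 Proof of Theorem 2

Start from $\hat W=0$, and run rounds $t=1,\dots,L$ with rates $r_t=2^{t-L}p/12$. Each round uses three samples, so the rates sum to at most $p/2$. Let $e_t$ be the expected error after round $t$, with $e_0=\|W\|_G$ and $r_0=r_1/2$.

In each round, mix the two bets with odds $1280\epsilon:256/\epsilon$. Let $C_0$ be the sum of these two numbers, and let $h_t$ be the mixture's expected value. Since $1152\epsilon<1/4$, Propositions 1 and 2 give

$$r_te_t\le C_0h_t+\tfrac14r_te_{t-1}=C_0h_t+\tfrac12r_{t-1}e_{t-1}.$$

Unrolling this recursion yields

$$e_L\le\frac{24C_0}p\sum_{t=1}^L2^{t-L-1}h_t+4^{-L}\|W\|_G.$$

Output the bet of round $t$ with probability $2^{t-L-1}$, and uniform signs otherwise. Choose $L$ so that $4^{-L}\le\delta/32$. This proves the inequality with coefficient $24C_0/p$, which suffices for $p\le3/4$. No step requires $h_t\ge0$. Any larger coefficient is obtained by mixing in more uniform signs.

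For $p>3/4$, represent $S$ as the union of independent pair samples $S',S''$ with probabilities $1/2$ and $p'=2p-1$. Run the above procedure on $S'$, put $R=W-\hat W$, and return $\hat W+R_{S''}/p'$. Given the first run, the entries of the new error have mean zero and variances at most $4(1-p)R_{ij}^2$. Apply (5) to its two triangular halves, and then use (1). Its expected norm is at most $32\sqrt{1-p}\,\|R\|_G$, as required. $\square$

### A.6 Proofs of Proposition 3 and Theorem 1

**Proposition 3:** Put $e=\|\hat W-W\|_G$. By (1), $|\mathrm{OPT}(W)-\mathrm{OPT}(\hat W)|\le e$, so a uniform labeling suffices if $\hat W=0$. Otherwise set $\rho=2\alpha n\|\hat W\|_F$ and $N=\lceil(4\alpha^2n^2/\delta)^2\rceil$.

We run $N$ steps of online gradient ascent on $\{U\in\mathcal W:\|U\|_F\le\rho\}$. At the point $U_t$:

1. Call the solver on $\hat W-U_t$, obtaining $x_t$, and put $Z_t=Z(x_t)$.
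2. Let $X_t$ maximize $\langle U_t,X\rangle$ over positive semidefinite $X$ with unit diagonal.
3. Use the off-diagonal part $H_t$ of $Z_t-X_t/\alpha$ as the gradient.

Bars will denote averages over $t$. Since $\|H_t\|_F\le2n$, the regret bound for this algorithm [19] gives

$$\frac1N\sum_t\langle U_t,H_t\rangle\ge\rho\|\bar H\|_F-\frac{2n\rho}{\sqrt N}.$$

Compare the solver's output with an optimal labeling for $\hat W$. Conditionally on the past,

$$\alpha\,\mathbb E\langle\hat W-U_t,Z_t\rangle\ge\mathrm{OPT}(\hat W)-\langle U_t,X_t\rangle.$$

Together these imply

$$\mathbb E\langle\hat W,\bar Z\rangle\ge\frac{\mathrm{OPT}(\hat W)}\alpha+\rho\,\mathbb E\|\bar H\|_F-\frac{2n\rho}{\sqrt N}.\tag{13}$$

The left side is at most $n\|\hat W\|_F$, and $\mathrm{OPT}(\hat W)\ge0$. Hence $\mathbb E\|\bar H\|_F\le1/(2\alpha)+2n/\sqrt N\le1/\alpha$. By (1),

$$\mathbb E\langle W-\hat W,\bar Z\rangle=\mathbb E\langle W-\hat W,\ \bar X/\alpha+\bar H\rangle\ge-2e/\alpha.$$

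Output $x_t$ for a uniformly random $t$. Adding (13) gives

$$\alpha\,\mathbb Ef(x,W)\ge\mathrm{OPT}(\hat W)-\delta\|\hat W\|_F-2e\ge\mathrm{OPT}(W)-4e-\delta\|W\|_G.\qquad\square$$

**Theorem 1:** Fix $h\in[-1,1]^K$ with $\sum_ch_c=0$ and $\|h\|_2^2=K-1$. Given signs $x$, independently assign node $i$ the label $c$ with probability $(1+x_ih_c)/K$. Then $\mathbb EZ_{ij}=x_ix_j/K$ for $i\ne j$, so the labeling has expected value $x^\top Wx/K$.

Apply this first to uniform signs conditioned on $x_ix_j=\operatorname{sgn}W_{ij}$, for a nonzero entry $W_{ij}$. It shows that $\mathrm{OPT}(W)\ge2|W_{ij}|/K$, and hence

$$\|W\|_G\le Kn^2\,\mathrm{OPT}(W)/2.\tag{14}$$

Now convert the bet of Theorem 2 to a labeling, with expected value $g$. Let $g'$ be the expected value obtained by applying Proposition 3 to $\hat W$. Then

$$\alpha g'+4K\gamma g\ge\mathrm{OPT}(W)-5\delta\|W\|_G.$$

Mix the two labelings with odds $\alpha:4K\gamma$. Bad seeds have probability at most $\delta$ and cost at most $2\delta\|W\|_G$ in expectation, since $|f|\le\|W\|_G$. By (14), an inverse-polynomial $\delta$ gives factor $\alpha+5K\gamma$. $\square$

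### A.7 Proof of Proposition 4

(a) Let $W_{12}=W_{21}$ be a uniform sign, with all other entries zero. If this pair is hidden, every method has expected value zero. The average value is therefore at most $p\,\mathbb E\,\mathrm{OPT}$.

For maxcut, take a single uniformly random edge, so that $\mathrm{OPT}=2$. When it is hidden, the output depends only on $S$ and internal randomness. Let $U$ be the adjacency matrix of the complement of $S$. The hidden case contributes at most $\binom n2^{-1}\mathbb E\max_x(-x^\top Ux)$. We have $-x^\top(\mathbb EU)x\le n$, and (5) gives $\mathbb E\|U-\mathbb EU\|_G=O(n^{3/2})$. The total expected value is thus at most $2p+O(n^{-1/2})$.

(b) Join nodes 1 and 2 with weight 1, and join every other node to both with weight $n^{-2}$. The light edges contribute $o(1)$ to every value, so $\mathrm{OPT}=2+o(1)$. If the heavy edge is observed, every maximizer cuts it. If it is hidden, the observed graph is bipartite, and with probability $1-o(1)$ it has a two-edge path from 1 to 2. Every maximizer then leaves the heavy edge uncut. The expected value is $2p-2(1-p)+o(1)$. $\square$

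### A.8 Proof of Theorem 3

(a) Since $B\mathbf 1=0$, sign vectors satisfy $Q(x)=x^\top Bx/4m$. Giving independent signs to the parts of an optimal partition yields the known bound $\max_xx^\top Bx\ge2mQ^*$.

Applied only to edges, the simulation in A.1 provides two samples $T,T'$ of ordered edges with rate $r=p/4$. Put $s_i=\mathbb E\sqrt{|T_i|}$ and $s=\sum_is_i$. Since $\sqrt{|T_i|}\ge|T_i|/\sqrt\Delta$,

$$s\ge\frac{pm}{2\sqrt\Delta}\ge25\Delta.$$

**The bet:** Draw $y$ uniformly from the cube, and set $z_i=\operatorname{sgn}\sum_{j\in T_i}y_j$. Draw independent signs $x_i$ with means $(y_i+z_i)/2$. Given $T$, the $z_i$ are increasing functions with mean zero, so Harris's inequality gives $\mathbb Ez_iz_k\ge0$. With Khintchine's inequality, this implies $\mathbb E\,x^\top Ax\ge s/(2\sqrt2)$.

By symmetry, at most a $|T_i\cap T_k|/|T_i|$ share of the Fourier weight of $z_i$ lies on subsets of $T_i\cap T_k$. Cauchy–Schwarz gives

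$$\mathbb E_y\,z_iz_k\le\frac{|T_i\cap T_k|}{\sqrt{|T_i||T_k|}},$$

with $0/0=0$. For a neighbor $j$ of $i$, the mean of $\mathbf 1[j\in T_i]/\sqrt{|T_i|}$ is $s_i/d_i$. Using independence of rows and $s_i\le\sqrt\Delta$,

$$\mathbb E(d\cdot z)^2\le\|d\|_2^2+\sum_j\Big(\sum_{i\sim j}s_i\Big)^2\le\|d\|_2^2+\Delta^{5/2}s.$$

It follows that $\mathbb E(d\cdot x)^2\le2\|d\|_2^2+\Delta^{5/2}s/2$. Since $\|d\|_2^2\le2m\Delta$,

$$\mathbb E\,x^\top Bx\ge\frac s{2\sqrt2}-2\Delta-\frac{\Delta^{5/2}s}{4m}\ge\frac s4.$$

**The estimate:** Let $\hat A$ be the symmetric part of $A_{T'}/r$. Put $\hat d=\hat A\mathbf 1$ and $\hat B=\hat A-\Phi(\hat d)$, where $\Phi(d)=dd^\top/\|d\|_1$ and $\Phi(0)=0$. Differentiation shows that $\Phi$ is 3-Lipschitz on nonnegative vectors, from $\ell_1$ to entrywise $\ell_1$. Also $\|\hat d-d\|_1\le\|\hat A-A\|_G$. Writing $^\circ$ for the off-diagonal part, (12) gives

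$$\mathbb E\|\hat B^\circ-B^\circ\|_G\le4\,\mathbb E\|\hat A-A\|_G\le256s/p.$$

Apply Proposition 3 to $\hat B^\circ$ with $\delta=1/(2n^2)$, obtaining $x'$. By (14) and $-\Delta\le\operatorname{tr}B\le0$,

$$\alpha\,\mathbb E\,x'^\top Bx'\ge mQ^*-1024s/p-\alpha\Delta.$$

Mixing $x'$ and $x$ with odds $\alpha:(\alpha+4096/p)$ gives $\mathbb EQ\ge Q^*/(8\alpha+16384/p)$.

(b) Take a uniform perfect matching. Its components give modularity $1-1/m$. Condition on the observation, and let $\theta$ be the fraction of nodes with no observed edge. These nodes are uniformly matched among themselves. Suppose the output divides them in proportions $\pi_c$, and put $t=\sum_c\pi_c^2\le1$. The expected fraction of edges inside parts is at most $1-\theta+\theta t$, and the degree term of $Q$ is at least $\theta^2t$. The conditional mean of $Q$ is thus at most $2(1-\theta)$, whose expectation is $2p$.

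(c) Draw uniform signs $\zeta$, and put $\tau=n^{-2/3}$. Let the graph $H$ contain each pair with $\zeta_i=\zeta_j$ independently with probability $\tau$. The instance is the complement of $H$, so $W=I-\mathbf 1\mathbf 1^\top+H$. Then

$$\mathbb E\,\mathrm{OPT}\ge\mathbb E\,\zeta^\top W\zeta=\tau\binom n2=\Omega(n^{4/3}).$$

Let $G'$ be the observed graph and $x$ the output. Given $\zeta$, the edges of $G'$ are independent, with probabilities $p$ or $p(1-\tau)$. Comparing their law with $G(n,p)$ bounds the mutual information:

$$I(\zeta;x)\le I(\zeta;G')\le\binom n2\frac{p\tau^2}{1-p}=O(n^{2/3}).$$

For fixed $x$, we have $\mathbb E\exp((\zeta\cdot x)^2/4n)\le\sqrt2$. The Donsker–Varadhan inequality therefore gives $\mathbb E(\zeta\cdot x)^2\le4n(I(\zeta;x)+1)=O(n^{5/3})$.

The matrix $\mathbb E[H\mid\zeta,G']$ has entries in $[0,\tau/(1-p)]$, and those above the diagonal are independent given $\zeta$. By (5), its expected $\|\cdot\|_G$-distance from $\mathbb E[H\mid\zeta]$ is $O(\tau n^{3/2})$. Since $x$ is independent of $(H,\zeta)$ given $G'$,

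$$\mathbb E\,x^\top Wx\le n-\mathbb E(\mathbf 1\cdot x)^2+\frac\tau2\,\mathbb E\big[(\mathbf 1\cdot x)^2+(\zeta\cdot x)^2\big]+O(\tau n^{3/2})\le O(n).\qquad\square$$

### A.9 Proof of Theorem 4

Constants here may depend on $k$, and $\|\cdot\|_\infty$ is the maximum absolute value on the cube. Let $Y$ be a $4k$-wise independent sign space of size $n^{O(k)}$. For a polynomial $h$ of the given form, let $h^{(i)}=(h_J)_{J\ni i}$ and $D_ih(y)=(\partial_ih)(y/2)$. Bonami's fourth-moment inequality and Hölder's inequality give

$$\|D_ih\|_{L^1(Y)}\ge6^{-k}\|h^{(i)}\|_2.\tag{15}$$

**Forward pass:** Fix an estimate $\hat f$ with error $e=\|f-\hat f\|_\infty$, and a number $\epsilon\in(0,1)$. Let the $T_i$ be independent rate-$r$ samples of the monomials containing $i$. We choose $u_1,\dots,u_n:Y\to[-1,1]$ in order, writing

$$\xi^i=\tfrac12\big(y+\epsilon(u_1,\dots,u_i,0,\dots,0)\big),\qquad b_i=D_i\hat f-(\partial_i\hat f)(\xi^{i-1}).$$

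Let $u_i$ maximize $\langle u,D_if-b_i\rangle$ over functions with $|u|\le1$ that are orthogonal to $\prod_{j\in J\setminus i}y_j$ for every $J\ni i$ outside $T_i$. This linear program uses only observed coefficients. By duality, its value is the minimum of $\|D_ih-b_i\|_{L^1}$ over $h$ agreeing with $f$ on $T_i$.

Let $M_i$ minimize the same norm without constraints. It does not depend on $T_i$. By the triangle inequality and (15), the program's value is at least $\frac126^{-k}\|(f-M_i)_{T_i}\|_2$.

The bet draws $y$ and rounds $\xi^n$ independently. To evaluate it, telescope $\hat f$ along $\xi^0,\dots,\xi^n$. For the remainder, the polynomial $t\mapsto(f-\hat f)((y+tu)/2)$ has degree at most $k$ and is bounded by $e$ on $[-1,1]$. Its coefficients are therefore $O(e)$. Hence

$$f(\xi^n)\ge f(y/2)+\frac\epsilon2\sum_iu_i(D_if-b_i)-C_1\epsilon^2e.$$

Put $V=\sum_iN_r((f-M_i)^{(i)})$. Taking expectations and using (6), the bet has value $g\ge c\epsilon\,\mathbb EV-C_1\epsilon^2e$.

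**Backward pass:** Choose $\tilde M$ to minimize $\sum_iN_r((\tilde M-M_i)^{(i)})$. Then $\sum_iN_r((f-\tilde M)^{(i)})\le2V$. With a fresh rate-$r$ sample $T$ of monomials, set $\hat f'=\tilde M+(f-\tilde M)_T/r$.

For fixed coefficients $a_J$ and independent standard Gaussians $\omega_J,\omega_i$, the increments of $\sum_J\omega_Ja_J\prod_{j\in J}x_j$ have variance at most those of $\sum_i\omega_i\|a^{(i)}\|_2\,x_i$. By Sudakov–Fernique, the first process has expected maximum at most $\sum_i\|a^{(i)}\|_2$. It averages to zero over the cube, so its expected maximum absolute value is at most twice this bound. Gaussian symmetrization and (6) now give $\mathbb E\|\hat f'-f\|_\infty\le C_2\,\mathbb EV/r$.

Taking $\epsilon$ to be a small constant times $r$, we obtain

$$r^2\,\mathbb E\|\hat f'-f\|_\infty\le C_3g+r^2e/8.$$

Iterate as in A.5 with rates $r_t=2^{t-L}p/(2k+2)$. Each monomial is eligible for at most $k+1$ samples per round, so these can be simulated. We obtain an estimate and a bet of value $g$ with

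$$\mathbb E\|\hat f-f\|_\infty\le C_4g/p^2+\delta\|f\|_\infty.$$

One solver call on $\hat f$ has true expected value $g'\ge\mathrm{OPT}/\alpha-2\,\mathbb E\|\hat f-f\|_\infty$. Conditioning uniform signs on one monomial shows that $\mathrm{OPT}\ge\max_J|f_J|\ge\|f\|_\infty/(n+1)^k$. An inverse-polynomial $\delta$ therefore gives $g'+2C_4g/p^2\ge\mathrm{OPT}/(2\alpha)$. Mixing the two outputs completes the proof. $\square$
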